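# ExpBoN as Rejection Sampling: A Leave-One-Out Proof of the Exact Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential-noise Best-of-$n$ (ExpBoN) draws $n$ responses, perturbs their scaled rewards with exponential noise, and keeps the best one. Liu, Wan, and Gündüz (2026) proved that its output law is a mixture of the optimal tilted distribution and a residual of weight $\rho_\lambda^n$. Existing proofs condition on the exact value of the winning score, or on the set of candidates that cross a threshold. We give a simpler proof that needs neither step. Each candidate takes an ordinary rejection-sampling test whose threshold is set by its competitors, and adding the $n$ acceptance probabilities gives the theorem. We recover the convergence bounds in total variation, both KL directions, and expected reward with their original constants. Changing the thresholds in the same sum shows that early exit preserves the output law.

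## 1 Introduction

Aligning a large language model (LLM) means favoring responses of high reward without moving far from the model's own distribution $P$. When distance is measured by KL divergence, the optimal compromise is an exponential tilt $P_\lambda^\star$ of $P$ (Csiszár 1975). Test-time methods try to approximate this tilt from a few samples of $P$.

Best-of-$n$ (BoN) sampling keeps the sample of highest reward (Stiennon et al. 2020). Soft BoN chooses by a softmax instead and has an $O(1/n)$ KL guarantee (Verdun et al. 2025). ExpBoN (Liu, Wan, and Gündüz 2026) chooses by report-noisy-max with exponential noise, a rule equivalent to permute-and-flip (McKenna and Sheldon 2020; Ding et al. 2021). Shin, Pang, and Jun (2026) study the same sampler under the name *uniform race*.

The main theorem on ExpBoN says that, outside an event of probability $\rho_\lambda^n$, its output is an exact sample from $P_\lambda^\star$. Both 2026 papers obtain this from the conditional law of the output at almost every value of the winning score. Liu et al. also give a second argument, which conditions on the set of candidates above a fixed threshold and studies their overshoots.

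In this paper, we look at one candidate at a time. Shift the scores so that the noiseless ones are at most zero. Let $T_k$ be the noisy score of candidate $X_k$, and let $L_k$ be the maximum of zero and all the *other* noisy scores. Then $T_k>L_k$ is a valid rejection-sampling test for $X_k$, and a candidate that passes it is the output $Y$. Hence

$$
\Pr(Y=x)\;\ge\;\sum_{k}\Pr(X_k=x,\ T_k>L_k)\;=\;P_\lambda^\star(x)\sum_k\Pr(T_k>L_k)\;=\;(1-\rho_\lambda^n)\,P_\lambda^\star(x),
$$

which is equivalent to the decomposition. Appendix A.1 justifies each step.

Both ingredients are classical. Rejection sampling is due to von Neumann (1951). Treating the competitors' scores as a fixed threshold is the device behind the unbiasedness proof for priority sampling (Duffield, Lund, and Thorup 2007; see also Ting 2017) and the privacy proof for report-noisy-max (Dwork and Roth 2014). The results below are those of Liu et al., and our contributions concern their proofs.

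- We prove the exact decomposition from one tail probability and one sum, without invoking any earlier result.
- We recover the TV, KL, and reward guarantees without the conditional law given the winning score.
- We obtain the exactness of early exit from the same sum, so it needs no separate overshoot argument.

## 2 Best-of-$n$ with Exponential Noise

Let $P$ be a distribution on a finite set $\mathcal X$, with support $\mathcal X_P$. Let the reward $r:\mathcal X\to\mathbb R$ be nonconstant on $\mathcal X_P$, with extreme values $r_{\min}$ and $r_{\max}$ there. At temperature $\lambda>0$, the target is

$$
P_\lambda^\star(x):=\frac{P(x)e^{r(x)/\lambda}}{\mathbb E_P[e^{r(X)/\lambda}]}.
$$

> **ExpBoN (Liu, Wan, and Gündüz 2026)**
>
> 1. Sample $X_1,\ldots,X_n\sim P$ and $E_1,\ldots,E_n\sim\mathrm{Exp}(1)$, all independent.
> 2. Let $K$ be the index that maximizes $r(X_k)/\lambda+E_k$.
> 3. Output $Y=X_K$, whose law is denoted by $\widetilde P_{n,\lambda}$.

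The noisy scores are independent and have no atoms, so ties have probability zero and we ignore them.

Fix any upper bound $R\ge r_{\max}$. The choice $R=r_{\max}$ gives the statements in Section 3 of Liu et al., and a larger $R$ is used for early exit. Subtracting $R/\lambda$ from every score does not change $K$, so we work with

$$
s(x):=\frac{r(x)-R}{\lambda},\qquad T_k:=s(X_k)+E_k,\qquad M_n:=\max_{k\le n}T_k .
$$

Put $Z:=\mathbb E_P[e^{s(X)}]$ and $\rho_\lambda:=1-Z\in(0,1)$. For every $x\in\mathcal X_P$, these definitions give

$$
s(x)\le0\qquad\text{and}\qquad P(x)e^{s(x)}=Z\,P_\lambda^\star(x). \tag{1}
$$

Logarithms are natural, and $\mathrm{TV}(\mu,\nu)=\sum_x(\mu(x)-\nu(x))_+$.

## 3 Theoretical Guarantees

We state the results here and compare their proofs with the earlier ones. Complete proofs are in the appendices.

### 3.1 Exact Decomposition and Convergence

The main theorem is the following (Liu et al., Theorem 3.1).

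**Theorem 3.1 (Exact Decomposition).** *For all $n\ge1$ and $\lambda>0$, there is a distribution $Q_{n,\lambda}$ on $\mathcal X_P$ with*

$$
\widetilde P_{n,\lambda}=(1-\rho_\lambda^n)\,P_\lambda^\star+\rho_\lambda^n\,Q_{n,\lambda}.
$$

*More precisely, the event $\{M_n>0\}$ has probability $1-\rho_\lambda^n$, and given this event $Y$ has law $P_\lambda^\star$.*

Like ours, the earlier direct proofs start from a calculation for one exponential variable. The difference lies in the passage from one candidate to $n$.

**Conditioning on the winning score.** Liu et al. use exchangeability to compute the joint density of $(Y,M_n)$. They normalize it to get the law of $Y$ given $M_n=t$ for almost every $t$, and then average over $t$. Shin et al. (Proposition 1 and Section 2.3) go through the same conditional law.

**Conditioning on the hit set.** In proving their Theorem 4.1, Liu et al. show that a candidate above the threshold has the target law and an independent overshoot. They condition on the set of all such candidates and identify the joint law of their labels and overshoots. They then deduce that the index of the largest overshoot is independent of the labels. This follows the pattern of Ding et al. (2021) and is the closest earlier proof to ours.

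**Passing to a Markov chain.** Shin et al. also show that the sampler has the same output law as an independent Metropolis–Hastings chain started from $P$. The classical minorization of that chain (Mengersen and Tweedie 1996) would give a third proof, but the equality of laws must be established first.

In comparison, our proof substitutes the independent threshold $L_k$ into the one-candidate identity and sums over $k$. It computes no density, conditions on no null event or random subset, and uses no symmetry among the candidates. It never needs the distribution of $L_k$, only that $L_k$ is nonnegative and independent of candidate $k$.

The decomposition gives matching upper and lower rates (Liu et al., Theorem 3.2).

**Theorem 3.2 (TV and KL Convergence).** *Take $R=r_{\max}$. Let $q_\lambda:=P_\lambda^\star(\{x:r(x)=r_{\max}\})$ and $p_{\min,\lambda}:=\min_{x\in\mathcal X_P}P_\lambda^\star(x)$. For all $n\ge1$ and $\lambda>0$,*

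$$
\begin{aligned}
q_\lambda\rho_\lambda^n&\le \mathrm{TV}(P_\lambda^\star,\widetilde P_{n,\lambda})\le\rho_\lambda^n,\\
2q_\lambda^2\rho_\lambda^{2n}&\le D_{\mathrm{KL}}(\widetilde P_{n,\lambda}\Vert P_\lambda^\star)\le\log\!\big(1+(p_{\min,\lambda}^{-1}-1)\rho_\lambda^{2n}\big),\\
2q_\lambda^2\rho_\lambda^{2n}&\le D_{\mathrm{KL}}(P_\lambda^\star\Vert\widetilde P_{n,\lambda})\le\min\left\{-\log(1-\rho_\lambda^n),\ \frac{(p_{\min,\lambda}^{-1}-1)\rho_\lambda^{2n}}{1-\rho_\lambda^n}\right\}.
\end{aligned}
$$

*As $n\to\infty$, the TV distance is therefore $\Theta(\rho_\lambda^n)$, and both KL divergences are $\Theta(\rho_\lambda^{2n})$.*

Our deduction of Theorem 3.2 from Theorem 3.1 is a condensed form of the one by Liu et al. We include it to keep the paper self-contained.

### 3.2 Reward Convergence

Liu et al. use the conditional law given $M_n=t$ once more, to show that the expected reward is monotone in $n$. The leave-one-out sum replaces it there too. The next statement contains their Theorem 3.3 and Corollary 3.4.

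**Theorem 3.3 (Reward Convergence).** *For every $\lambda>0$, the expected reward $\mathbb E_{\widetilde P_{n,\lambda}}[r]$ is nondecreasing in $n$, and for all $n\ge1$,*

$$
0\le \mathbb E_{P_\lambda^\star}[r]-\mathbb E_{\widetilde P_{n,\lambda}}[r]
\le\rho_\lambda^n\big(\mathbb E_{P_\lambda^\star}[r]-r_{\min}\big)
\le\rho_\lambda^n\,(r_{\max}-r_{\min}).
$$

**Numerical Example.** Take the binary pair of Shin et al., with $P=(1/2,1/2)$ and $e^{s}=(1/3,1)$. Then $\rho_\lambda=1/3$ and $P_\lambda^\star=(1/4,3/4)$. For $n=2$, each candidate passes its test $T_k>L_k$ with probability $4/9$. If neither passes, both have low reward. The output thus has low reward with probability $2\cdot\frac49\cdot\frac14+\frac19=\frac13$. As a direct check, a low-reward candidate beats a high-reward one with probability $1/6$, which gives $\frac14+\frac12\cdot\frac16=\frac13$.

## 4 ExpBoN with Early Exit

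To use ExpBoN within guided speculative inference (Geuter, Mroueh, and Alvarez-Melis 2025), Liu et al. avoid scoring every candidate. Their rule scans the candidates in an independent random order and returns the first with $T_k>0$. If there is none, it returns $X_K$. In that application, $P$ is the draft policy, $r/\lambda$ is the clipped score, and $R/\lambda$ is its known ceiling.

**Theorem 4.1 (Exact Early Exit).** *For all $n\ge1$, $\lambda>0$, and $R\ge r_{\max}$, the early-exit rule has output law $\widetilde P_{n,\lambda}$.*

From our viewpoint, the two rules differ only in their thresholds. Under ExpBoN, a candidate must exceed zero and every competitor. Under early exit, its threshold is zero unless an earlier candidate has passed, in which case it is infinite.

## 5 Conclusion and Future Work

The exact decomposition of ExpBoN follows by summing $n$ rejection-sampling tests, each with a threshold set by the other candidates. Other choices of threshold give reward monotonicity and the exactness of early exit.

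The argument applies to any rule whose thresholds are nonnegative, are independent of the candidate being tested, and let at most one candidate pass. It may therefore be useful for verifying samplers with adaptive batch sizes or several draft models.

## Appendices

### A.1 Proofs for Section 3.1

#### Proof of Theorem 3.1

Let $x\in\mathcal X_P$ and $t\ge0$. Since $t-s(x)\ge0$, the exponential tail and (1) give

$$
\Pr(X_k=x,\ T_k>t)=P(x)\,e^{s(x)-t}=P_\lambda^\star(x)\,Ze^{-t}.
$$

Summing over $x$ shows that $\Pr(T_k>t)=Ze^{-t}$. Hence $\Pr(M_n\le0)=(1-Z)^n=\rho_\lambda^n$, and

$$
\Pr(X_k=x,\ T_k>t)=P_\lambda^\star(x)\Pr(T_k>t). \tag{2}
$$

Let $L_k:=\max\big(\{0\}\cup\{T_j:j\ne k\}\big)$. This threshold is nonnegative and independent of $(X_k,T_k)$, so (2) holds with $L_k$ in place of $t$. Since $\{T_k>L_k\}=\{K=k,\ M_n>0\}$, summing over $k$ gives

$$
\Pr(Y=x,\ M_n>0)=P_\lambda^\star(x)\Pr(M_n>0)=(1-\rho_\lambda^n)\,P_\lambda^\star(x). \tag{3}
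$$

Take $Q_{n,\lambda}(x):=\Pr(Y=x\mid M_n\le0)$. $\qquad\blacksquare$

#### Proof of Theorem 3.2

Write $a:=\rho_\lambda^n$ and $Q:=Q_{n,\lambda}$, and let $\mathbb E_\star$ denote expectation under $P_\lambda^\star$. On $\mathcal X_P$, Theorem 3.1 gives

$$
h:=\frac{\widetilde P_{n,\lambda}}{P_\lambda^\star}=1-a+a\,\frac{Q}{P_\lambda^\star}\ \ge\ 1-a,\qquad \mathbb E_\star[h]=1 .
$$

If $r(Y)=r_{\max}$, then $M_n=E_K>0$ almost surely. So $Q$ vanishes on $A:=\{x\in\mathcal X_P:r(x)=r_{\max}\}$, and

$$
a\mathbf 1_A\le(1-h)_+\le a .
$$

Applying $\mathbb E_\star$ proves both TV bounds. Both KL lower bounds then follow from Pinsker's inequality, $D_{\mathrm{KL}}(\mu\Vert\nu)\ge2\,\mathrm{TV}(\mu,\nu)^2$ (Cover and Thomas 2006).

For the upper bounds, $\sum_xQ(x)^2\le1$ gives

$$
v:=\mathbb E_\star[(h-1)^2]=a^2\Big(\sum_{x\in\mathcal X_P}\frac{Q(x)^2}{P_\lambda^\star(x)}-1\Big)\le a^2\,(p_{\min,\lambda}^{-1}-1).
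$$

By Jensen's inequality,

$$
D_{\mathrm{KL}}(\widetilde P_{n,\lambda}\Vert P_\lambda^\star)=\mathbb E_{\widetilde P_{n,\lambda}}[\log h]\le\log\mathbb E_\star[h^2]=\log(1+v).
$$

In the other direction, $D_{\mathrm{KL}}(P_\lambda^\star\Vert\widetilde P_{n,\lambda})=\mathbb E_\star[\log(1/h)]\le-\log(1-a)$. Using $\log u\le u-1$ and $\mathbb E_\star[h]=1$, we also have

$$
\mathbb E_\star[\log(1/h)]\le\mathbb E_\star\Big[\frac1h-1\Big]=\mathbb E_\star\Big[\frac{(h-1)^2}{h}\Big]\le\frac{v}{1-a}.
$$

The asymptotic orders follow because $q_\lambda>0$, $\log(1+v)\le v$, and $1-a\ge1-\rho_\lambda>0$. $\qquad\blacksquare$

### A.2 Proofs for Section 3.2

#### Proof of Theorem 3.3

For $t\in[-\infty,\infty)$, let $m(t):=\mathbb E[r(X_1)\mid T_1>t]$. Given $T_1>t$, the law of $X_1$ is proportional to $P(x)e^{\min\{s(x)-t,\,0\}}$. Raising the threshold from $t$ to $u>t$ multiplies these weights by

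$$
\exp\big(\min\{s(x)-u,0\}-\min\{s(x)-t,0\}\big).
$$

This factor is a nondecreasing function of $r(x)$. Its covariance with $r$ is therefore nonnegative under any law, so the reweighting cannot lower the mean of $r$. Thus $m$ is nondecreasing. By (2), $m(t)=\mathbb E_{P_\lambda^\star}[r]$ for $t\ge0$.

Let $W_k:=\max_{j\ne k}T_j$, and let $S_n$ be the second largest of $T_1,\ldots,T_n$. Both are $-\infty$ when $n=1$. The threshold $W_k$ is independent of $(X_k,T_k)$, and it equals $S_n$ on $\{T_k>W_k\}=\{K=k\}$. Hence

$$
\mathbb E[r(Y)]=\sum_k\mathbb E\big[r(X_k)\mathbf 1\{T_k>W_k\}\big]=\sum_k\mathbb E\big[m(W_k)\mathbf 1\{T_k>W_k\}\big]=\mathbb E[m(S_n)].
$$

Adding a candidate cannot lower the second largest score. So $\mathbb E[r(Y)]$ is nondecreasing in $n$, and it is at most $\sup_t m(t)=\mathbb E_{P_\lambda^\star}[r]$.

Finally, Theorem 3.1 gives

$$
\mathbb E_{P_\lambda^\star}[r]-\mathbb E_{\widetilde P_{n,\lambda}}[r]=\rho_\lambda^n\big(\mathbb E_{P_\lambda^\star}[r]-\mathbb E_{Q_{n,\lambda}}[r]\big),
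$$

and both upper bounds follow from $r_{\min}\le r\le r_{\max}$ on $\mathcal X_P$. $\qquad\blacksquare$

### A.3 Proofs for Section 4

#### Proof of Theorem 4.1

The scanning order is independent of the candidates and noises, so we may fix it and relabel it as $1,\ldots,n$. Let $Y'$ be the early-exit output. Set $L_k':=0$ if $T_j\le0$ for all $j<k$, and $L_k':=\infty$ otherwise.

Identity (2) is trivial at $t=\infty$, and $L_k'$ is independent of $(X_k,T_k)$. So (2) holds with $L_k'$ in place of $t$. The events $\{T_k>L_k'\}$ partition $\{M_n>0\}$, and $Y'=X_k$ on the $k$th of them. Summing over $k$ and comparing with (3),

$$
\Pr(Y'=x,\ M_n>0)=P_\lambda^\star(x)\Pr(M_n>0)=\Pr(Y=x,\ M_n>0).
$$

On $\{M_n\le0\}$ we have $Y'=Y$. Hence $Y'$ and $Y$ have the same law. $\qquad\blacksquare$
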